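# Safe Path Following among Adversarial Moving Obstacles: A Linear Law for the Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning and control methods for time-varying constraints usually assume that a safe policy exists. For a vehicle that follows a reference among $N$ noncooperative moving obstacles, the classical evasion strategies justify this assumption only when the permitted tracking error is at least exponential in $N$. This paper determines the correct order for slow obstacles. If the obstacle speed is below a fixed fraction of the vehicle speed, a causal policy avoids all collisions with a tracking error proportional to the sum of the obstacle radii. The policy has two ingredients: a barrier function that counts obstacles at all distances, and a sweeping procedure that crosses a wall of obstacles even when the wall reacts to the vehicle. In the plane, the bound is optimal up to a constant for every choice of radii. In higher dimensions it is optimal up to logarithmic factors for equal radii. The linear law fails when the obstacles are almost as fast as the vehicle, so there is a critical speed ratio strictly between zero and one.

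**Index Terms:** Safe control, time-varying constraints, barrier functions, collision avoidance, pursuit and evasion.

## I. Introduction

Path following with collision avoidance is a basic task for intelligent vehicles. Zhang *et al.* [1] treat it as optimal control under time-varying constraints. They learn a barrier force-based policy by multi-step policy evaluation and test it against a remotely driven obstacle that tries to block the vehicle. Their guarantees rest on the assumption that a safe policy exists [1, Assumption 4]. This leaves a question that precedes any learning algorithm: how much room does a vehicle need in order to stay safe, whatever the obstacles do?

Earlier work falls into three groups. (i) Potential fields and barrier methods [1]–[3] give simple feedback laws. With several moving obstacles, however, the repulsive forces can cancel and the barrier inequalities can become incompatible. (ii) Reachability analysis [4] characterizes the safe states exactly, but in a space whose dimension grows with $N$. Quantitative bounds have been obtained for offline problems, where the pursuers' paths are known in advance [5]. (iii) The closest results come from pursuit and evasion. Chernous'ko [6] proved that an evader can avoid finitely many slower pursuers while staying near a given motion. Abrahamsen *et al.* [7] treated countably many pursuers, and Ibragimov and Tursunaliev [8] bounded the number of close approaches in a linear game. The strategies in [6], [7] reduce the safety distance by a constant factor or more for each additional pursuer. For obstacles of fixed size they therefore need at least exponentially much room. To our knowledge, no linear bound was known at any fixed positive obstacle speed.

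The difficulty is already visible for a straight wall of obstacles. Each time the vehicle halves its distance to the wall, the obstacles can increase their density in front of it by a fixed factor. An argument that accepts this loss at every scale gives an exponent larger than one, however slow the obstacles are. Our policy avoids the loss by moving along the wall, so that an obstacle used to crowd one place cannot be used again at the next. The contributions are as follows.

(i) For slow obstacles, we construct a safe policy whose tracking error is at most a constant times the sum of the radii. Neither the constant nor the admissible speed depends on $N$. A closed ring of obstacles shows that this order is optimal in the plane.

(ii) We show that additional dimensions give almost no advantage. At any positive speed, $N$ unit obstacles in $\mathbb R^n$ force an error $N^{1-o(1)}$, although a closed shell made of them has radius only of order $N^{1/(n-1)}$.

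(iii) We show that some restriction on the speed is necessary, since sufficiently fast obstacles force a superlinear error.

Section II formulates the problem and Section III constructs the policy. Section IV states the main results, Section V applies them to a differential-drive vehicle, and Section VI concludes. The proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb D(z,s)$ is the closed disc with center $z$ and radius $s$, and $|A|$ is the size of a finite set. Constants hidden in $O(\cdot)$ are absolute.

## II. Problem Formulation

### A. System Model and Constraints

The vehicle is described by
$$\dot x=u,\qquad \|u\|\le1,\qquad x\in\mathbb R^n,\quad n\ge2 .$$
There are $N$ obstacles with radii $r_i>0$. Their centers $c_i(t)$ are arbitrary $\beta$-Lipschitz paths, where $0<\beta<1$, and they may overlap one another. The state constraint is
$$x(t)\in\mathcal X_t=\{x:\ \|x-c_i(t)\|\ge r_i\ \text{ for all } i\}.$$
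The reference $g(t)$ is an arbitrary $\frac12$-Lipschitz path with $g(0)=x(0)$. We write $S=\sum_i r_i$.

**Definition 1 (Policy).** A policy assigns to the paths $(c_1,\dots,c_N,g)$ a 1-Lipschitz vehicle path whose restriction to $[0,t]$ depends only on their restrictions to $[0,t]$.

### B. Control Objective

The objective is
$$x(t)\in\mathcal X_t,\qquad \|x(t)-g(t)\|\le E\qquad\text{for all }t\ge0. \tag{1}$$

**Definition 2 (Optimal tracking error).** $E^*$ is the infimum of those $E$ for which some policy achieves (1) for all references and all obstacle paths with $\min_i\|x(0)-c_i(0)\|\ge E$.

### C. Definition of the Barrier Function

In this subsection and in Section III, $n=2$ and the obstacles are points. Radii and higher dimensions are restored in the proof of Theorem 1.

**Definition 3 (Counting barrier).** For a finite set $A$ of obstacles, let $\nu_A(z,s)$ be the number of them currently in $\mathbb D(z,s)$. The barrier at the vehicle position is
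$$\mathcal B_A=\sup_{s>0}\frac{\nu_A(x,s)}{s}.$$

We omit $A$ when it is clear. If $d_k$ is the distance to the $k$th nearest obstacle, then $\mathcal B_A=\max_k k/d_k$. Thus $\mathcal B_A$ is continuous away from collisions and is at most the usual inverse barrier $\sum_k 1/d_k$.

We use the following standard facts.

**Lemma 1 (Covering and maximal inequalities [9, Ch. 7]).**

(i) Every finite family of intervals has a disjoint subfamily whose total length is at least one third of the length of the union.

(ii) Given $M$ points in $\mathbb R^d$ and $\lambda>0$, consider the set of $z$ such that some ball $B$ centered at $z$ contains more than $\lambda\operatorname{vol}(B)$ of the points. This set has measure at most $3^dM/\lambda$.

## III. Barrier-Based Policy with Multi-Step Planning

The policy drives straight until the barrier reaches a threshold. It then plans the motion of a disc that contains few obstacles, and it follows that disc by calling itself on those few obstacles.

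Fix a sufficiently small absolute constant $\kappa>0$ with $1/\kappa$ an integer, and put
$$\theta=100\kappa,\qquad \delta=\kappa^2,\qquad \Lambda=\kappa^{-10},\qquad h=120000\,\theta,\qquad C_0=2600 .$$
In particular, we require $C_0h\le1$.

### A. Design of the Planning Layer

In this subsection $\beta\le\kappa^{13}$. A *snapshot* records the obstacle positions at one instant. It is *fresh at scale $W$* while its age is at most $\kappa^{-11}W$. Even in twice that time, each obstacle moves less than $\kappa W$.

**Definition 4 (Bubble).** A disc of radius $\ell$ is *light* if it contains at most $\theta\ell$ obstacles. A *bubble* is a causally chosen disc $\mathbb D(z(t),\ell(t))$ that is light at all times, with $z$ and $\ell$ both 1-Lipschitz.

**Definition 5 (Corridor).** All counts in this definition refer to one snapshot.

- A square of side $W$ is *sparse* if it contains at most $\delta W$ obstacles, and *dense* otherwise. Its *port* is the concentric disc of radius $W/4$.
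- A *corridor* of width $W$ is a rectangle partitioned into one row of such squares, with sparse end squares and at most $2W$ obstacles in total.
- A *wall* is a maximal string of consecutive dense squares in a corridor. It is *passable* if, together with its two neighboring squares, it contains at most $W$ obstacles.
- A corridor is *open* if all its walls are passable.

The next lemma is the central step. Its density threshold is the same at every scale.

**Lemma 2 (Wall crossing).** Suppose a snapshot shows a passable wall of width $s$. Starting at any time at which the snapshot is fresh at scale $s$, a bubble can move from the port of one neighboring square to the port of the other in time at most $\kappa^{-7}s$. Its radius stays in $[\kappa^4/4,\ s/4]$.

**Proof.** See Appendix A-1. □

A corridor has fewer than $2/\delta$ dense squares. A bubble can slide between the ports of adjacent sparse squares, since $2\delta W\le\theta W/4$. Hence an open corridor with $q$ squares can be crossed in time at most
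$$(q+2\kappa^{-9})W, \tag{2}$$
provided that its snapshot stays fresh at scale $W$.

**Lemma 3 (Escape).** Let $b\ge1$ and let $e$ be a unit vector. Suppose that at time $0$
$$\nu(x_0,s)\le C_0hs\quad(s>0),\qquad \nu(x_0,s)\le hs\quad(s>b).$$
Then there is a bubble with the following properties.

(i) It starts with center $x_0$, and its radius stays in $[1/(8\Lambda),\ b/(2\Lambda)]$.

(ii) By time $8b$ it comes to rest as $\mathbb D(z,\ell)$, where $\ell=b/(2\Lambda)$ and $e^\top(z-x_0)\ge b$.

(iii) For a further time $b$ it remains light, and $\nu(z,s)\le1300hs$ for all $s\ge\ell/2$.

**Proof.** See Appendix A-2. □

### B. Recursive Implementation

> **Algorithm 1: Cruise$(A,e)$**
>
> **Require:** a unit vector $e$, and $\mathcal B_A\le C_0h$. Only obstacles of $A$ are counted.
>
> **1)** Apply $u=e$ as long as $\mathcal B_A<h$.
>
> **2)** Let $b$ be the largest $s$ with $\nu_A(x,s)\ge hs$. Launch the bubble of Lemma 3 from $x$, on a clock slowed by a factor of 10.
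>
> **3)** Let $\mathbb D(z,\ell)$ be the current bubble and $A'\subseteq A$ the obstacles in it. Let $e'$ be the unit vector from $x$ toward $z$, arbitrary if $x=z$. Run Cruise$(A',e')$ for time $\ell/10$, and then until the first moment at which $\mathcal B_{A'}\le C_0h$.
>
> **4)** If the bubble has come to rest, return to 1). Otherwise return to 3).

The period from step 2) to the next return to step 1) is called a *bypass*.

**Proposition 1 (Safety and bounded delay).** Let $10\beta\le\kappa^{13}$ and $|A|\le m$. Cruise$(A,e)$ is well defined for all time and keeps distance at least $r_0=1/(16\Lambda)$ from $A$. Its bypasses have total duration at most $\tau_m=1200m/h$. Moreover,
$$\|x(t)-x(0)-te\|\le2\tau_m, \tag{3}$$
and every closed time interval of length $\tau_m$ contains a moment with $\mathcal B_A\le C_0h$.

**Proof.** See Appendix A-3. □

## IV. Theoretical Results

### A. Safety and Tracking Guarantees

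**Theorem 1 (Linear law).** There are an absolute constant $\beta_0>0$ and constants $C_n$, $n\ge2$, with the following property. For $\beta\le\beta_0$, any $N$ and any radii, some policy achieves (1) with $E=C_nS$ whenever
$$\sum_{i=1}^N\frac{r_i}{\|x(0)-c_i(0)\|}\le\frac1{C_n}. \tag{4}$$
In particular, $E^*\le C_nS$.

**Proof.** See Appendix A-4. □

**Remark 1.** By (4), a fixed sublevel set of the ordinary inverse barrier consists of states from which safety can be maintained forever. The level does not depend on the number or the sizes of the obstacles.

**Remark 2.** Switching cannot be replaced by a continuous barrier force, because of a topological obstruction of a familiar kind [10]. Take $g\equiv0$, $R>E$ and one obstacle $c(t)=(\beta t-R,\,y)$ with $y\in[-R,R]^{n-1}$. Suppose that $\|x\|\le E$ and that the trajectory depends continuously on $y$. On $[0,2R/\beta]\times[-R,R]^{n-1}$, each coordinate of $c-x$ has opposite signs on the corresponding pair of faces. The Poincaré–Miranda theorem then gives a collision.

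### B. Optimality of the Linear Law

**Theorem 2 (Lower bounds).** Let $0<\beta<1$.

(i) If $n=2$, then $E^*\ge S/\pi$.

(ii) If $n\ge3$, $N\ge2$ and all radii equal $r$, then $E^*\ge c\,Nr/(\log N)^{p}$, where $c,p>0$ depend only on $n$ and $\beta$.

**Proof.** See Appendix A-5. □

For $n=2$ and $0<\beta\le\beta_0$, Theorems 1 and 2 give, for every choice of radii,
$$\frac1\pi\sum_i r_i\ \le\ E^*\ \le\ C_2\sum_i r_i .$$

### C. Failure of the Linear Law for Fast Obstacles

**Theorem 3 (Superlinear error).** Let all radii equal $r$ and let $0<1-\beta<1/(20n^2)$. Then
$$E^*\ge\frac r2\Big(\frac N{2n}\Big)^{\alpha},\qquad \alpha=\frac{-\log\big(10n(1-\beta)\big)}{\log(2n)}>1 .$$

**Proof.** See Appendix A-6. □

Since $E^*$ is nondecreasing in $\beta$, there is a critical ratio $\beta_c$ below which $E^*/S$ is bounded over all finite families of radii and above which it is unbounded. In the plane, $0<\beta_c\le79/80$.

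**Remark 3.** The proof gives $\beta_0=\kappa^{13}/20$, which is far too small for practical use, and its constants $C_n$ are very large. The results establish the linear regime but do not locate $\beta_c$.

## V. Application to a Differential-Drive Vehicle

Consider the kinematics used in [1],
$$\dot p=v_o(\cos\vartheta,\sin\vartheta),\qquad \dot\vartheta=\omega,$$
with the input bounds $|v_o|\le1$ and $|\omega|\le1/\rho$. The point $x=p+\rho(\cos\vartheta,\sin\vartheta)$ has velocity components $v_o$ and $\rho\omega$ in the body frame. It can therefore follow any 1-Lipschitz path.

Suppose also that the obstacles are measured only every $\Delta t$ time units. Interpolating the measurements with a delay of one sample gives causal $\beta$-Lipschitz paths within $2\beta\Delta t$ of the true centers. Apply Theorem 1 to $x$ and to these paths, with radii $r_i'=r_i+\rho+2\beta\Delta t$. If $\beta\le\beta_0$ and (4) holds for these radii, then $p$ never collides and
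$$\|p(t)-g(t)\|\le\rho+C_2\sum_i r_i'\qquad(t\ge0).$$

## VI. Conclusions

Slow adversarial obstacles in the plane force, up to a constant factor, no more tracking error than a rigid ring of the same obstacles. For equal radii the same order holds, up to logarithms, in every dimension, and it fails for sufficiently fast obstacles. Open problems include the value of $\beta_c$, the logarithmic gap for $n\ge3$, and whether a switching policy with practical constants can be learned.

## References

[1] X. Zhang, Y. Peng, B. Luo, W. Pan, X. Xu, and H. Xie, "Model-based safe reinforcement learning with time-varying state and control constraints: An application to intelligent vehicles," arXiv:2112.11217.

[2] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robot. Res.*, vol. 5, 1986.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

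[4] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[5] A. Dumitrescu, I. Suzuki, and P. Żyliński, "Offline variants of the 'lion and man' problem," *Theor. Comput. Sci.*, vol. 399, 2008.

[6] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Appl. Math. Mech.*, vol. 40, 1976.

[7] M. Abrahamsen, J. Holm, E. Rotenberg, and C. Wulff-Nilsen, "Escaping an infinitude of lions," *Amer. Math. Monthly*, vol. 127, 2020, arXiv:2012.11181.

[8] G. I. Ibragimov and T. G. Tursunaliev, "Evasion differential game of a faster evader from multiple pursuers," *Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki*, vol. 36, pp. 255–276, 2026.

[9] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[10] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. Amer. Control Conf.*, 2006.

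[11] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[12] B. N. Pshenichnyi, "Simple pursuit by several objects," *Cybernetics*, vol. 12, 1976.

## Appendix

### A. Proofs of the Main Results

#### 1) Proof of Lemma 2

A wall contains at least one obstacle, so a passable wall has $s\ge1$. By induction we may assume the lemma, and hence (2), for all widths at most $s/2$.

Choose coordinates in which the wall and its two neighbors form $G=[0,s]\times[0,qs]$, with $q=O(\kappa^{-2})$, and the bubble starts in the bottom square. Let $A$, $A^-$ and $A^+$ be the obstacles that the given snapshot shows in $G$, in the bottom square and in the top square. Then $|A|\le s$ and $|A^\pm|\le\delta s$.

Only obstacles of $A$ are counted below. This suffices because, as Step 5 verifies, the procedure ends within time $\kappa^{-7}s$, and all its discs and corridors stay at distance at least $\kappa s$ from the boundary of $G$.

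Put $W_j=2^{-j}\kappa^4s$ for $j\ge-1$. The procedure maintains a horizontal coordinate $a$, initially $3\kappa s$, and repeatedly takes new snapshots.

*Step 1: Reading a snapshot.* Examine the strips $\Pi_j=[a,a+W_j]\times\mathbb R$ for $j=0,1,\dots$ in turn. If $\Pi_j$ contains more than $(1+10\kappa)W_j$ obstacles, call level $j$ *crowded* and stop. Otherwise select a corridor $\Gamma_j\subset\Pi_j$ of width $W_j$ as described below. If it is open, call level $j$ *open* and stop.

In the remaining case, call level $j$ *blocked* and let $R_j$ be a wall of $\Gamma_j$ that is not passable. Then $\Pi_j$ contains more than $W_j$ obstacles and $R_j$ contains more than $(1-2\delta)W_j$. Hence
$$\Pi_j\setminus R_j\ \text{ contains at most }11\kappa W_j\text{ obstacles}. \tag{5}$$
A blocked strip contains between $1$ and $2W_j$ obstacles, so $W_j\ge1/2$. The examination therefore stops at a level $J$ with $W_J\ge\kappa^4$.

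To select $\Gamma_0$, choose heights $y^-\in[s/4,3s/4]$ and $y^+=y^-+(q-1)s$ such that, for both signs:

- for every $\ell>0$, at most $96\delta\ell$ obstacles of $A^\pm$ have height within $\ell$ of $y^\pm$;
- the square of side $W_0$ in $\Pi_0$ centered at height $y^\pm$ is sparse.

For each sign, the first condition excludes a set of measure at most $s/16$, by Lemma 1(ii). The second excludes measure at most $2W_0/\delta=2\kappa^2s$, by Markov's inequality. A choice therefore exists. Let $\Gamma_0$ have these two squares as its ends. This is possible because $s/W_0$ is an integer.

To select $\Gamma_{j+1}$, tile $\Pi_{j+1}$ by squares aligned with $R_j$. Take as ends the first sparse square below $R_j$ and the first sparse square above it. Each is found within $2/\delta+1$ squares.

Let $P_j^-$ and $P_j^+$ be the ports of the bottom and top squares of $\Gamma_j$. Let $P_{-1}^-$ and $P_{-1}^+$ be the initial and final ports in the lemma.

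*Step 2: Moving between levels.* We claim that, whenever $\Gamma_{j+1}$ is defined, a bubble can move between $P_j^\pm$ and $P_{j+1}^\pm$ in time $O(\kappa^{-6}W_j)$, as long as the snapshot is fresh at scale $W_j$. By symmetry, consider the lower ports.

For $j\ge0$, both ports lie in the convex part of $\Pi_j$ below $R_j$, at distance at least $W_j/8$ from its boundary. Interpolate the center and the radius linearly. The intermediate discs have the same margin and radius at least $W_j/8$. They are light by (5), since $11\kappa\le\theta/8$.

For $j=-1$, shrink the disc to radius $\kappa s$, move it to the center of $P_0^-$, and shrink it to radius $W_0/4$. Only obstacles of $A^-$ can enter these discs. Radii of at least $\kappa s$ give light discs because $\delta s\le\theta\kappa s$. During the last shrinking, obstacles have moved less than the current radius $\ell$ since the snapshot. By the choice of $y^-$, the disc contains at most $192\delta\ell\le\theta\ell$ of them.

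The distances covered are $O(\kappa^{-2}W_j)$ for $j\ge1$ and $O(\kappa^{-2}s)=O(\kappa^{-6}W_j)$ for $j\le0$. This proves the claim.

*Step 3: Changing snapshots.* Let $i\ge0$. Consider an old snapshot, read at $a$ and blocked at levels $i$, $i+1$ and $i+2$. Consider also a new snapshot, read at $a'\in[a,a+W_i/5]$ and blocked at level $i$. We claim that, while both are fresh at scale $W_i$, a bubble can move from the old $P_i^-$ to the new $P_i^-$ in time $O(\kappa^{-6}W_i)$.

In the old snapshot, $\Pi_{i+1}$ contains more than $W_i/2$ obstacles and $\Pi_{i+2}$ contains at most $(1+10\kappa)W_i/4$. So more than $W_i/5$ obstacles have horizontal coordinate in $(a+W_i/4,\ a+W_i/2]$. In the new snapshot, all of these lie in the new strip $\Pi_i$. By (5), applied to both snapshots, one of them belongs to both walls $R_i$. The heights of the two walls therefore differ by $O(\kappa^{-2}W_i)$.

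Take the disc of radius $W_i/4$ whose center has horizontal coordinate $a+3W_i/5$ and lies $W_i$ below the lowest point of the two walls. It lies in both strips and below both walls, with margin at least $W_i/8$. Interpolate from the old port to this disc and then to the new port, as in Step 2.

*Step 4: The procedure.* At the start of each round, the bubble occupies the port $P_j^-$ of the previous snapshot. Initially $j=-1$. If $j\ge0$, we maintain two conditions: the previous snapshot is blocked at all levels $0,\dots,j+2$, and $a$ has increased by at most $W_j/5$ since it was read.

Take a new snapshot, let $J$ be its stopping level, and put $i=\min(j,J-1)$. Move back through the old lower ports to level $i$, and change to the new $P_i^-$ by Step 3. No change is needed if $i=-1$. Then do one of the following.

(a) If $J\ge j+4$, move to $P_{j+1}^-$.

(b) If $J\le j+3$ and level $J$ is crowded, move back to level $\max(J-3,-1)$ and increase $a$ by $(1+\kappa)W_J$.

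(c) If $J\le j+3$ and level $J$ is open, move to $P_J^-$, cross $\Gamma_J$ by (2), and move through the upper ports to $P_{-1}^+$. This completes the crossing.

Cases (a) and (b) preserve the two conditions. In (b) this uses $(1+\kappa)/8\le1/5$.

We next check freshness. The times in Steps 2 and 3 form geometric series. A round of type (a) or (b) that ends at level $j'$ uses only levels with index at least $j'-1$, so it lasts $O(\kappa^{-6}W_{j'})$. In a round of type (c), we have $J\le i+3$, and crossing $\Gamma_J$ takes time $O(\kappa^{-9}W_J)$. Consequently, whenever level $l$ of the old or the new snapshot is used, that snapshot has age $O(\kappa^{-9}W_l)$. It is thus fresh at scale $W_l$.

*Step 5: Termination.* The following count is a causal version of F. Riesz's rising sun argument. For the $k$th round of type (b), let $t_k$ be the time of its snapshot and $[a_k,a_k+V_k]\times\mathbb R$ its crowded strip. Then $a_{k+1}=a_k+(1+\kappa)V_k$. This round and the rounds of type (a) that immediately follow it last $O(\kappa^{-6}V_k)$ in total. In that time each obstacle moves less than $\kappa V_k$.

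An obstacle with horizontal coordinate at most $a_k+V_k$ at time $t_k$ is therefore strictly to the left of $a_{k+1}$ at time $t_{k+1}$. By induction, no obstacle is counted in two of these crowded strips. Hence
$$(1+10\kappa)\sum_kV_k\le|A|\le s,\qquad\text{so}\qquad (1+\kappa)\sum_kV_k\le(1-8\kappa)s .$$
All strips thus lie in $[3\kappa s,(1-3\kappa)s]\times\mathbb R$. Vertically, the later corridors and the discs joining them extend only $O(\kappa^2s)$ beyond the range $[s/4,\ qs-s/4]$. This gives the required distance from the boundary of $G$.

Since $V_k\ge\kappa^4$, there are finitely many rounds of type (b). Every run of rounds of type (a) is finite, so a round of type (c) occurs. The total time is
$$O(\kappa^{-6}s)+O(\kappa^{-9}W_0)=O(\kappa^{-6}s)\le\kappa^{-7}s .$$
All radii lie in $[\kappa^4/4,\ s/4]$, by construction and by the induction hypothesis. □

#### 2) Proof of Lemma 3

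Choose $J\ge0$ with $2^{-J}b\in[1/2,1]$, and put $\sigma_j=2^{j-J}b/\Lambda$. The bubble moves in stages $j=0,\dots,J$. Within stage $j$, write $\sigma=\sigma_j$ and $T=\Lambda\sigma_j$.

Stage $j$ will move the bubble from $\mathbb D(z_j,\sigma/4)$ to $\mathbb D(z_{j+1},\sigma/2)$ in time at most $4T$, where $z_0=x_0$ and $z_{j+1}\in\mathbb D(z_j+2Te,T)$. Thus stage $j$ starts by time $4T$, with $\|z_j-x_0\|\le3T$. At its start we maintain
$$\nu(z_j,\sigma)\le\delta\sigma,\qquad \nu(z_j,s)\le1300C_0hs\quad(s\ge\sigma). \tag{6}$$
For $j=0$ this follows from the hypothesis, which puts every obstacle at distance at least $1/(C_0h)\ge1$ from $x_0$.

Take a snapshot and draw $z_{j+1}$ uniformly from $\mathbb D(z_j+2Te,T)$. We show that two conditions hold together with positive probability, and then fix a point satisfying both.

*The destination has few obstacles nearby.* The obstacles now in $\mathbb D(z_j,5T)$ started in $\mathbb D(x_0,9T)$, so there are at most $9C_0hT$ of them. By Lemma 1(ii), with probability at least $3/4$,
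$$\nu(z_{j+1},s)\le324\,C_0h\,s^2/T\qquad(0<s\le2T).$$
During the next $5T$ time units, each obstacle moves less than $\sigma/4$. Also, any obstacle in $\mathbb D(z_{j+1},s)$ during this period started in $\mathbb D(x_0,s+7T)$. Use the first fact for $s\le T$ and the second for $s\ge T$. Throughout the period we get
$$\nu(z_{j+1},s)\le1300\,C_0h\,s\,\min(1,s/T)\qquad(s\ge\sigma/4). \tag{7}$$
In particular, $\nu(z_{j+1},2\sigma)\le\delta\sigma$. In the last stage $T=b$. There we use the second hypothesis in place of the first, and obtain (7) without the factor $C_0$.

*The corridor is open.* Lay squares of side $\sigma$ along the line from $z_j$ to $z_{j+1}$, with the first centered at $z_j$ and the last containing $z_{j+1}$. An obstacle at distance $d\ge\sigma$ from $z_j$ can lie in this row only for directions of total angle at most $\pi\sigma/d$. The corresponding sectors of radius $3T$ have area at most $9\pi T^2\sigma/(2d)$, so the probability is at most $5\sigma/d$.

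Sum over dyadic ranges of $d$ up to $4T$ and use (6). The expected number of obstacles in the row is
$$O(h\sigma\log\Lambda)=O\big(\kappa\log(1/\kappa)\big)\,\sigma\le\sigma/4 .$$
With probability at least $3/4$, the row therefore contains at most $\sigma$ obstacles.

When both conditions hold, the end squares are sparse by (6) and (7), and the row is an open corridor. Cross it by (2), slide to $z_{j+1}$, and double the radius. The last two moves stay inside $\mathbb D(z_{j+1},2\sigma)$, so the disc stays light. The stage takes time at most $(3\Lambda+2\kappa^{-9}+4)\sigma\le4T$, during which the snapshot is fresh. Estimate (7) gives (6) for the next stage.

Each stage advances at least $T$ in direction $e$. Summing over the stages gives (i) and (ii), and the last instance of (7) gives (iii). □

#### 3) Proof of Proposition 1

We use induction on $m$, the case $m=0$ being trivial. During straight motion $\mathcal B_A\le h$, so the nearest obstacle is at distance at least $1/h\ge r_0$.

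*One bypass.* Suppose a bypass begins with $h\le\mathcal B_A\le C_0h$. Then $1/h\le b\le m/h$. On the slowed clock the obstacles have speed at most $10\beta\le\kappa^{13}$, so Lemma 3 applies. In real time, the center and radius of the bubble are $\frac1{10}$-Lipschitz.

Following a slower auxiliary path in short steps is a device also used in [7]. We claim that at the beginning and end of each execution of step 3), the current bubble satisfies
$$\|x-z\|\le\ell/5,\qquad \nu_A(x,s)\le C_0hs\quad(0<s\le\ell/4). \tag{8}$$
This holds at launch. Assume it at the beginning of a step, and let $z$ and $\ell$ denote the values at that time.

Since $|A'|\le\theta\ell$, condition (8) gives $\mathcal B_{A'}\le C_0h$. Also $|A'|\le\theta m/(2\Lambda h)<m$, so the induction hypothesis applies, with $\tau_{|A'|}\le\ell/100$. The step therefore lasts a time $\Delta\in[0.1\ell,\ 0.11\ell]$.

By (3), the final distance from the vehicle to the bubble's center is at most
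$$\big|\,\|x-z\|-\Delta\,\big|+0.02\ell+0.011\ell\le0.141\ell ,$$
where $x$ is the position at the beginning of the step. The new radius lies in $[0.989\ell,\ 1.011\ell]$. During the step the vehicle stays within $0.31\ell$ of $z$, so the obstacles of $A\setminus A'$ stay farther away than $\ell/2\ge r_0$. Together with the stopping rule, this proves safety and restores (8).

At the end of the bypass, (8) bounds $\nu_A(x,s)$ for $s\le\ell/4$. For larger $s$, Lemma 3(iii) gives
$$\nu_A(x,s)\le\nu_A(z,2s)\le C_0hs .$$
Thus $\mathcal B_A\le C_0h$ again. The bypass lasts at most $81b$ and advances at least $b/2$ in direction $e$. In particular it lasts at least $1/(2h)$, so bypasses cannot accumulate in finite time.

*Total duration.* Between the starting times $t<t'$ of two bypasses, the vehicle advances at least $(t'-t)/162$ in direction $e$. For each obstacle, $e^\top(x-c_i)$ therefore increases by at least $(t'-t)/200$.

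To a bypass starting at time $t$ with parameter $b$, attach the interval $[t-200b,\ t+200b]$, which covers the bypass. Attach also the obstacles in $\mathbb D(x(t),b)$, of which there are at least $hb$. If two bypasses share an obstacle, then $t'-t\le200(b+b')$, so their intervals meet. A disjoint family of these intervals therefore has total length at most $400m/h$. By Lemma 1(i), the bypasses last at most $1200m/h$ in total.

Outside the open bypass intervals, $\mathcal B_A\le C_0h$ and, almost everywhere, $u=e$. The remaining assertions follow. □

#### 4) Proof of Theorem 1

First let $n=2$ and $10\beta\le\kappa^{13}$, and allow the reference to have speed $3/4$. Put $C_2=192000/(r_0h)$. Rescale length and time by the same factor so that $\min_ir_i=r_0$.

Replace obstacle $i$ by $\lceil2\pi r_i/r_0\rceil\le8r_i/r_0$ equally spaced points on its boundary circle, translated with its center. Let $A$ be the set of all these points, so that $m=|A|\le8S/r_0$. A vehicle that starts outside the circles and keeps distance $r_0$ from $A$ never touches them. By (4), initially
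$$\mathcal B_A\le\sum_i\frac{8r_i}{r_0}\cdot\frac{2}{\|x(0)-c_i(0)\|}\le h .$$

Write $\tau=\tau_m$. Repeatedly run Cruise$(A,e)$ with $e$ pointing toward the current reference point. Interrupt each run at the first elapsed time $\Delta\ge8\tau$ with $\mathcal B_A\le C_0h$. By Proposition 1, this is safe and $\Delta\le9\tau$.

If a run starts with tracking error $\varepsilon$, then by (3) the error after time $t$ is at most
$$|\varepsilon-t|+2\tau+3t/4 .$$
At $t=\Delta$ this is at most $\varepsilon$ if $\varepsilon\ge\Delta$, and at most $18\tau$ otherwise. So the error is at most $18\tau$ between runs, and at most $20\tau\le C_2S$ at all times.

Now let $n\ge3$. For the orthogonal projection $P$ onto a uniformly random plane, the mean of $\|Py\|^{-1}$ equals $a_n\|y\|^{-1}$ with $1\le a_n<\infty$. Put $C_n=a_nC_2$. By averaging, some plane makes the projected data satisfy (4) with constant $C_2$.

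Apply the planar policy in that plane with speed $\sqrt3/2$, and copy the reference in the orthogonal directions. The total speed is at most one. Relative to the planar speed, the reference has speed at most $1/\sqrt3<3/4$ and the obstacles have speed less than $2\beta$. Projection does not increase distances, so safety in the plane implies safety in $\mathbb R^n$. The theorem follows with $\beta_0=\kappa^{13}/20$. □

#### 5) Proof of Theorem 2

Let $g\equiv0$ and suppose that a policy achieves (1). Wherever the obstacles start, they can first travel to any formation, while the vehicle must remain in the ball $\|x\|\le E$.

(i) Suppose $E<R<S/\pi$. An open disc of radius $r_i$ centered on the circle $\|x\|=R$ covers all points of the circle at arc distance less than $r_i$ from its center. Since $2S>2\pi R$, the obstacles can cover the circle. They then translate rigidly until the circle no longer surrounds any point of the ball $\|x\|\le E$. The vehicle meets the circle at some time, which is a collision.

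For (ii) and Theorem 3, it suffices to give a causal rule that, against every vehicle path in this ball, brings some center within $r/2$ of the vehicle. Executing the rule with delay $r/4$ defines the closed loop interval by interval and changes each center's position by at most $r/4$. A collision still results.

(ii) Normalize $r=1$. Then $E\ge1$, since an obstacle can park at the origin. Gather all obstacles at the origin and restart the clock. Choose $T=2^J$ with $6E/\beta\le T<12E/\beta$.

We use an elementary form of the principle that a Lipschitz path is nearly affine at most scales [11]. Extend $x|_{[0,2T]}$ by constants. For integers $k$ and $j\ge0$, put
$$v_j(k)=2^{-j}\big(x(k)-x(k-2^j)\big),\qquad \Delta_j(k)=v_j(k)-v_j(k-2^j).$$
Since $v_{j+1}(k)=\frac12\big(v_j(k)+v_j(k-2^j)\big)$, the parallelogram law gives
$$\sum_k\|v_{j+1}(k)\|^2+\frac14\sum_k\|\Delta_j(k)\|^2=\sum_k\|v_j(k)\|^2 .$$
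Also $\sum_k\|v_0(k)\|^2\le2T$. Summing over $j$, we find an integer $k\in(T,2T]$ with $\sum_{j<J}\|\Delta_j(k)\|^2\le8$.

Let $\eta=\beta/(6\sqrt n)$. Assign one obstacle to each label $(k,\xi_0,\dots,\xi_{J-1})$ such that $k\in(T,2T]$ is an integer, $\xi_j\in\eta\mathbb Z^n$, and $\sum_j\|\xi_j\|^2\le8$. The integer vector $\xi/\eta$ has $\ell^1$ norm at most $p=\lceil288n/\beta^2\rceil$. There are therefore at most $T(2nJ+1)^p$ labels.

For $j=J-1,\dots,0$, the obstacle with a given label heads at speed $\beta$, during $[k-2^j,\ k-2^{j-1}]$, for the point
$$y_j=2x(k-2^j)-x(k-2^{j+1})+2^j\xi_j .$$
It rests on arrival and at all other times. This rule is causal.

Consider the label with the integer $k$ found above, in which $\xi_j$ is obtained by rounding the coordinates of $\Delta_j(k)$ toward zero. With $y_J=0$, we have $\|y_j-x(k)\|\le\beta2^j/6$ for $0\le j\le J$. Hence $\|y_j-y_{j+1}\|\le\beta2^{j-1}$, and the obstacle reaches each $y_j$ on schedule. At time $k$ it is within $\beta/6$ of the vehicle.

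Safety therefore requires $N<T(2nJ+1)^p$. If $E\le N$, then $J\le\log_2(12N/\beta)$ and the claimed bound follows. If $E>N$, it is immediate. □

#### 6) Proof of Theorem 3

Put $\lambda=1/(10n(1-\beta))=(2n)^\alpha$ and $R_j=\lambda^jr/2$. We show by induction that a formation of $(2n)^j$ obstacles can bring a center within $r/2$ of any vehicle that starts within $R_j$ of the formation's center. For $j=0$, a single obstacle suffices.

For $j\ge1$, write $R=R_j$. Place $2n$ copies of the previous formation at the points $\pm2\sqrt nR$ on the coordinate axes. The copies translate rigidly, following a variant of parallel pursuit [12]. Let $w_i(t)$ be their centers, and write $w_i(0)-x(0)=d_ie_i$ with $\|e_i\|=1$. Then $0<d_i\le3\sqrt nR$. With $\gamma=2\beta-1\ge0.9$ and $\xi(t)=x(t)-x(0)$, set
$$w_i(t)=w_i(0)+\gamma\xi(t)-\phi_i(t)e_i,\qquad \phi_i(t)=2\gamma\int_0^t(e_i^\top\dot x)_+\,dt'+(1-\beta)t .$$
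The vector $\dot x-2(e_i^\top\dot x)_+e_i$ has the same norm as $\dot x$, so $\|\dot w_i\|\le\gamma+1-\beta=\beta$.

Consider the first time at which $\phi_l=d_l$ for some $l$. It is finite because $\beta<1$. At that time $\|w_l-x\|=(1-\gamma)\|\xi\|$, and $e_i^\top\xi\le d_i/(2\gamma)$ for all $i$. Some $i$ satisfies $w_i(0)^\top\xi\ge2R\|\xi\|$. Since $\|x(0)\|\le R$, for this $i$
$$R\|\xi\|\le d_i\,e_i^\top\xi\le\frac{d_i^2}{2\gamma}\le5nR^2 .$$
Thus $\|w_l-x\|\le10n(1-\beta)R=R_{j-1}$, and copy $l$ now applies its own rule. This completes the induction.

Finally take $j=\lfloor\log_{2n}N\rfloor$. By the reduction in the proof of Theorem 2,
$$E^*\ge R_j\ge\frac r2\Big(\frac N{2n}\Big)^\alpha .\qquad\square$$
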